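\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,fullpage}
\newcommand{\sL}{\mathscr L}
\newcommand{\sJ}{\mathscr J}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Termwise Strong Solutions of the Operator-Valued Riccati Equation: The Exact Schatten Range for Analytic Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the strong Riccati equation $AX+XA^*-XGX+Q=0$ holds term by term, that is, when its nonnegative solution maps the state space into $\D(A)$. Here $G$ and $Q$ are bounded and nonnegative, and $A$ generates an exponentially stable semigroup, $\|S(t)\|\le Me^{-\alpha t}$, on an infinite-dimensional Hilbert space. The property holds for all bounded $Q$ only if $A$ is bounded, and for all trace-class $Q$ only if the semigroup is analytic. Put $1/p=\frac2\pi\arcsin\frac1M$ and $1/p'=1-1/p$. We prove that data $Q$ in the Schatten class $\sJ_r$ give $AX\in\sJ_s$ for every analytic semigroup with constant $M$ if and only if $M\le\sqrt2$, $r\le s$, $r<p'$ and $s>p$. For analytic semigroups with $1<M\le\sqrt2$ and trace-class $Q$, the singular values of $AX$ are $O(k^{-1/p})$, and this exponent is optimal. The range collapses abruptly: at $M=\sqrt2$ it still contains all $r<2<s$, while for each larger $M$ the property can fail with $Q$ of rank one.
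\end{abstract}

\maketitle

\section{Introduction}

This work concerns the meaning of the two unbounded terms in the Riccati equation of infinite-dimensional control and estimation. Optimal sensor and actuator design leads to the minimization of $\tr(XW)$ subject to
\begin{equation}\label{are}
AX+XA^*-XGX+Q=0,
\end{equation}
where $G$, $Q$ and $W$ are bounded nonnegative operators on a Hilbert space $H$, and $A$ generates a $C_0$-semigroup with
\begin{equation}\label{stab}
\|S(t)\|\le Me^{-\alpha t}\quad(t\ge0),\qquad M\ge1,\ \alpha>0 .
\end{equation}
Cheung \cite{Ch} treats this problem with Lagrange multipliers, using \eqref{are} in a \emph{strong form}, as an identity on all of $H$. The sum $AX+XA^*$, defined on $\D(A^*)$, does always extend to a bounded operator. However, the computations in \cite{Ch} handle the two terms separately, and its last section infers a smoothing property of $X$ for use in approximation theory. This suggests the question studied here: \emph{when are $AX$ and $XA^*$ individually bounded, and how compact are they?}

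The closest earlier results are the following. For analytic semigroups, $(-A)^\theta X$ is bounded for each $\theta<1$ \cite[Chapter 2]{LT}; our question concerns $\theta=1$. Nuclearity and the Hilbert--Schmidt property of the feedback operator are studied in \cite{CMS}. If $S(t)$ is analytic and $-A$ has bounded imaginary powers, the Dore--Venni theorem \cite{DV}, applied to left and right multiplication on the Schatten class $\sJ_r$, shows that $Q\in\sJ_r$ implies $AX\in\sJ_r$ for $1<r<\infty$. By Le Merdy's theorem \cite{LM}, that hypothesis means that $S(t)$ is contractive in an equivalent Hilbert norm. Without it, a sum of commuting sectorial operators need not be closed \cite{BC}, and the general functional calculus estimates lose a logarithm \cite{Sch}.

We first show that analyticity is necessary if $AX$ is to be bounded for all trace-class $Q$, and that $AX$ is trace class for all such $Q$ only when $A$ is bounded. We then determine exactly which Schatten estimates the constant $M$ guarantees for analytic semigroups. Define
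\begin{equation}\label{exp}
\omega=\arccos\frac1M,\qquad \frac1{p'}=\frac{2\omega}\pi,\qquad \frac1p=1-\frac{2\omega}\pi .
\end{equation}
Theorem \ref{t:class} states that, for $1\le r,s\le\infty$ and any fixed $G$, the implication
\[
Q\in\sJ_r\quad\Longrightarrow\quad XH\subset\D(A)\ \text{ and }\ AX\in\sJ_s
\]
holds for all analytic semigroups satisfying \eqref{stab} if and only if
\begin{equation}\label{range}
M\le\sqrt2,\qquad r\le s,\qquad r<p',\qquad s>p .
\end{equation}
The positive part comes from one inequality for the individual singular values of $AX$, valid for $1<M\le\sqrt2$ (Theorem \ref{t:main}). It requires no bounded functional calculus, and it includes the critical value $M=\sqrt2$, where Hilbert--Schmidt data can already make $AX$ unbounded. For each $M>\sqrt2$ we construct an analytic semigroup and a rank-one $Q$ with $XH\not\subset\D(A)$.

The strategy is modeled on the theorems of Krein and Matsaev, which control one Hermitian part of a Volterra operator by the other through perturbation determinants \cite{GK,GKV}. The equation prescribes the real part of $AX$. We find an invertible multiplier $T$, with numerical range in the sector of half-angle $\omega$, for which the \emph{eigenvalues} of $TAX$ can be estimated. A determinant inequality, valid up to and including $\omega=\pi/4$, then recovers the \emph{singular values} of the imaginary part. The multiplier is an analogue of the analytic function in the Helson--Szeg\H o theorem \cite{HS}, and its construction uses a factorization idea from Rantzer's proof of the Kalman--Yakubovich--Popov lemma \cite{Ra}. The counterexamples are lacunary multipliers of conditional bases, a device taken from \cite{BC,Sch}.

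The paper is organized as follows. Notation is fixed in \S\ref{s:not}. In \S\ref{s:ric} we reduce the question to the Lyapunov equation and prove the necessary conditions. The multiplier and the determinant estimates are given in \S\ref{s:sec}. The singular value inequality is proved in \S\ref{s:pos}, and the counterexamples and the classification in \S\ref{s:neg}. We close with a discussion in \S\ref{s:dis}.

\section{Notation}\label{s:not}

Throughout, $H$ is a separable, infinite-dimensional complex Hilbert space. The inner product $(\cdot,\cdot)$ is linear in its second argument, and $xy^*$ is the operator $z\mapsto(y,z)x$. For $P\in\sL(H)$ we write $\re P=(P+P^*)/2$ and $\im P=(P-P^*)/2i$. We call $P$ \emph{$\omega$-sectorial} if $|\im(x,Px)|\le\tan\omega\,\re(x,Px)$ for all $x$, where $0<\omega<\pi/2$. This property is preserved by sums, inverses and congruences $P\mapsto B^*PB$. It holds whenever $\|P-\kappa I\|\le\kappa\sin\omega$ for some $\kappa>0$.

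\subsection{Schatten Classes}
Let $\sigma_k(P)$ be the distance from $P$ to the operators of rank less than $k$. For $1\le r<\infty$, the class $\sJ_r$ has the norm $\|P\|_r=(\sum_k\sigma_k(P)^r)^{1/r}$, and we put $\sJ_\infty=\sL(H)$. The following facts are in \cite[Chapters II--IV]{GK}. The Ky Fan norms satisfy
\begin{equation}\label{kyfan}
\|P\|_{(k)}:=\sum_{j\le k}\sigma_j(P)=\sup\{|\tr(W^*P)|:\ \|W\|\le1,\ \operatorname{rank}W\le k\}.
\end{equation}
If $P\in\sJ_1$ has eigenvalues $\mu_j$, counted with algebraic multiplicity, then $\det(I+P)=\prod(1+\mu_j)$, and Weyl's inequality $\sum|\mu_j|^r\le\|P\|_r^r$ holds. The inequalities of Horn and Hadamard give
\begin{equation}\label{horn}
\big|\det[(y_l,Py_j)]_{l,j\le k}\big|\le\prod_{j\le k}\sigma_j(P)\|y_j\|^2 .
\end{equation}

\subsection{Semigroups and the Lyapunov Map}
We always assume \eqref{stab}. Such a semigroup is analytic if and only if $L:=\sup_{t>0}\|tAS(t)\|<\infty$, and if and only if $\sup_{\xi\in\mathbb R}\|\xi(i\xi-A)^{-1}\|<\infty$ \cite[\S3.7]{ABHN}. For $P\in\sL(H)$, the strong integral
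\[
\Phi(P)=\int_0^\infty S(t)PS(t)^*\,dt
\]
is the unique bounded solution of $AY+YA^*=-P$, understood as an identity of forms on $\D(A^*)$. The map $\Phi$ has norm at most $M^2/2\alpha$ for each Schatten and Ky Fan norm. Whenever $\Phi(P)H\subset\D(A)$, we put
\[
\Theta(P)=-A\Phi(P),
\]
which is bounded by the closed graph theorem. If both terms are defined, then
\begin{equation}\label{split}
\Theta(P)+\Theta(P^*)^*=P .
\end{equation}
Let $\Phi_*$ and $\Theta_*$ be the corresponding maps for $S(t)^*$. If $P$ has finite rank and range in $\D(A)$, then $\Theta(P)=-\Phi(AP)\in\sJ_1$. For such $P$, whenever $\Theta_*(W)$ is defined,
\begin{equation}\label{dual}
\tr(W^*\Theta(P))=-\tr(\Phi_*(W)^*AP)=\tr(\Theta_*(W)^*P).
\end{equation}

\section{The Riccati Equation and Its Linear Part}\label{s:ric}

\subsection{Termwise Solutions}
Fix a nonnegative $G\in\sL(H)$. For each nonnegative $Q\in\sL(H)$, equation \eqref{are}, read as an identity of forms on $\D(A^*)$, has a unique nonnegative solution $X$ \cite[Theorem 6.2.7]{CZ}. It satisfies
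\begin{equation}\label{mild}
X=\Phi(Q-XGX),\qquad 0\le X\le\Phi(Q).
\end{equation}

\begin{definition}
The solution $X$ is \emph{termwise} if $XH\subset\D(A)$. The generator $A$ is of \emph{type} $(r,s)$ if, for every nonnegative $Q\in\sJ_r$, the solution is termwise and $AX\in\sJ_s$.
\end{definition}

For a termwise solution, $XA^*$ has the bounded extension $(AX)^*$, and \eqref{are} is a relation between four bounded operators. The next lemma shows, in particular, that the type does not depend on $G$.

\begin{lemma}\label{l:red}
\begin{enumerate}[(i)]
\item $A$ is of type $(r,s)$ if and only if $\Theta$ is defined on $\sJ_r$ and maps it boundedly into $\sJ_s$.
\item If $S(t)$ is analytic and $0\le Q\in\sJ_1$, then $X-\Phi(Q)$ maps $H$ into $\D(A)$, and $A(X-\Phi(Q))\in\sJ_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $Q\in\sJ_r$, then $X\in\sJ_r$ by \eqref{mild}, which proves sufficiency. Conversely, for $0\le P\in\sJ_r$ the operator $Y=\Phi(P)$ is the nonnegative solution of \eqref{are} with $Q=P+YGY\in\sJ_r$. Hence $\Theta(P)$ is defined and lies in $\sJ_s$. Nonnegative operators span $\sJ_r$, and $\Theta$ has closed graph because $A$ is closed.

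(ii) By \eqref{mild},
\[
\|AS(t)X\|\le LM\|Q-XGX\|\int_0^\infty\frac{e^{-\alpha\tau}}{t+\tau}\,d\tau\le Ct^{-1/2}.
\]
Since $X\in\sJ_1$, the function $\|AS(t)XGXS(t)^*\|_1$ is integrable. Finally, $X-\Phi(Q)=-\Phi(XGX)$.
\end{proof}

\subsection{Necessary Conditions}
The second part of the following theorem is an analogue of Baillon's theorem on continuous maximal regularity \cite{Ba}.

\begin{theorem}\label{t:nec}
Assume \eqref{stab}.
\begin{enumerate}[(i)]
\item If $A$ is of type $(1,\infty)$, then $S(t)$ is analytic.
\item If $A$ is of type $(1,1)$ or of type $(\infty,\infty)$, then $A$ is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $q\in\D(A)$ be a unit vector, $Y=\Phi(qq^*)$ and $f(t)=(q,S(t)q)$. By Lemma \ref{l:red}, $\|AY\|$ is bounded independently of $q$. Since $\|(S(h)-I)Y\|\le Mh\|AY\|$, we obtain
\[
\int_0^\infty|f(t+h)-f(t)|^2dt=\big(q,(S(h)-I)Y(S(h)-I)^*q\big)\le Ch .
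\]
For real $\xi\ne0$, put $\varepsilon=\|(i\xi-A)q\|>0$ and $h=\pi/|\xi|$. Then $|f(t)-e^{i\xi t}|\le M\varepsilon t$, so the integrand is at least $1$ when $t+h\le1/(2M\varepsilon)$. It follows that $1/(2M\varepsilon)\le(1+C)\pi/|\xi|$. This is the resolvent criterion for analyticity.

(ii) Let $\Theta$ have norm $C$ on $\sJ_r$, where $r=1$ or $r=\infty$, and suppose that $A$ is unbounded. Then $A^{-1}$ has nonclosed range, so it is not bounded below on any closed subspace of finite codimension. Also, $\D(A)\cap E^\perp$ is dense in $E^\perp$ for each finite-dimensional $E\subset\D(A)$. Given $N$ and $\delta>0$, we can therefore choose inductively orthonormal $x_1,\dots,x_N\in\D(A)$ with $\|Ax_j\|\|A^{-1}x_k\|\le\delta$ for $j<k$. For these indices,
\[
\Theta(x_jx_k^*)^*=-\Phi\big(x_k(Ax_j)^*\big)=\Theta\big((A^{-1}x_k)(Ax_j)^*\big).
\]
Thus $\|\Theta(x_jx_k^*)\|_r\le C\delta$, and \eqref{split} gives $\|\Theta(x_kx_j^*)-x_kx_j^*\|_r\le C\delta$. Letting $\delta\to0$, we find that triangular truncation has norm at most $C$ on the $N\times N$ matrices with zero diagonal, for every $N$. Removing the diagonal has norm at most $2$, so this contradicts the unboundedness of triangular truncation in the operator and trace norms \cite{KP}.
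\end{proof}

\section{Sectorial Multipliers and Determinants}\label{s:sec}

In \S\ref{s:sec} and \S\ref{s:pos} we assume $1<M\le\sqrt2$, so that $0<\omega\le\pi/4$ and $1<p\le2$.

\subsection{The Multiplier}
\begin{lemma}\label{l:T}
There is $T\in\sL(H)$ with $\|T-I\|\le\sin\omega$ and $\re(u,TAu)\le0$ for all $u\in\D(A)$. It is $\omega$-sectorial, and
\begin{equation}\label{Tb}
\|T\|\le2,\qquad \re T\ge\tfrac14I,\qquad \tfrac12I\le\re T^{-1}\le4I .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{stab}, $\|u-\lambda Au\|\ge\cos\omega\,\|u\|$ for $\lambda>0$. Minimizing over $\lambda$ gives
\begin{equation}\label{angle}
\re(u,Au)\le\sin\omega\,\|u\|\|Au\| .
\end{equation}
Let $\mathcal C$ be the convex cone of operators $Z=A\Sigma$, where $\Sigma\ge0$ has finite rank and range in $\D(A)$. The singular value decomposition gives $Z=VU^*$ with injective $U,V:\C^n\to H$ and $\|U\|_2^2=\|V\|_2^2=\|Z\|_1$. As $A$ is injective, $U$ and $\Sigma$ have the same range. Hence $\Sigma=UDU^*$ with $D>0$, and $V=AUD$. After multiplying $U$ and $V$ on the right by one unitary matrix, we may take $D$ diagonal. The columns then satisfy $v_j=d_jAu_j$ with $d_j>0$, and \eqref{angle} yields
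\[
\re\tr Z=\sum_j\re(u_j,v_j)\le\sin\omega\,\|U\|_2\|V\|_2=\sin\omega\,\|Z\|_1 .
\]
Consequently $P\mapsto\inf_{Z\in\mathcal C}(\sin\omega\,\|P+Z\|_1-\re\tr Z)$ is a finite sublinear functional on $\sJ_1$. By the Hahn--Banach theorem it dominates a real-linear functional, which has the form $\re\tr(EP)$ with $\|E\|\le\sin\omega$. Taking $P=-Z$ gives $\re\tr((I-E)Z)\le0$ on $\mathcal C$. Put $T=I-E$ and take $Z=(Au)u^*$.

The bounds \eqref{Tb} follow from $\sin\omega<3/4$. For the lower bound on $\re T^{-1}$, note that $\|T-I\|\le1$ implies $T^*T\le T+T^*$.
\end{proof}

\subsection{A Determinant Inequality}
The next lemma is the source of the threshold $\sqrt2$. It fails for every angle larger than $\pi/4$ if the conclusion is to hold for some positive constant and all positive multiples of $P$, as scalar examples show.

\begin{lemma}\label{l:det}
Let $R\in\sL(H)$ and $P\in\sJ_1$ be $\pi/4$-sectorial, with $\re R$ invertible. If the form of $\re P$ dominates that of $\re R$ on a subspace of dimension $k$, then
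\[
\log|\det(I+R^{-1}P)|\ge k/32 .
\]
\end{lemma}
\begin{proof}
For $0\le t\le1$, put $Z=R+tP$ and $d(t)=\log|\det(I+tR^{-1}P)|$. Then $d'(t)=\re\tr(Z^{-1}P)$. Write $B_\pm=\re B\pm\im B$; these operators are nonnegative when $B$ is $\pi/4$-sectorial. The operator $B=(Z^{-1})^*=Z^{-1}Z(Z^{-1})^*$ satisfies $B_\pm\ge tZ^{-1}P_\pm(Z^{-1})^*$. Therefore
\[
d'(t)=\re\tr(B^*P)=\frac12\sum_\pm\tr(B_\pm P_\pm)\ge\frac t2\sum_\pm\big\|P_\pm^{1/2}Z^{-1}P_\pm^{1/2}\big\|_2^2 .
\]
Let $N=(\re Z)^{-1}$. Since $Z=N^{-1/2}(I+iK)N^{-1/2}$ with $K$ a self-adjoint contraction, $\re Z^{-1}\ge N/2$. The Hilbert--Schmidt norm does not increase on taking real parts, and it is monotone on nonnegative operators. Together with $P_++P_-=2\re P$, this gives
\[
d'(t)\ge\frac t8\sum_\pm\big\|P_\pm^{1/2}NP_\pm^{1/2}\big\|_2^2
=\frac t8\sum_\pm\big\|N^{1/2}P_\pm N^{1/2}\big\|_2^2
\ge\frac t4\big\|N^{1/2}(\re P)N^{1/2}\big\|_2^2 .
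\]
On the given subspace the form of $\re P$ is at least half that of $\re Z$. By the minimax principle, the last operator has $k$ eigenvalues not smaller than $1/2$. Hence $d'(t)\ge tk/16$, and we integrate over $[0,1]$.
\end{proof}

\subsection{Perturbation Determinants}
\begin{lemma}\label{l:pert}
On a Hilbert space $\mathcal H$, let $R$ be bounded and $\omega$-sectorial with $\re R\ge\delta I$, $\delta>0$. Let $J$ be self-adjoint and trace class, and let $Y:\C^n\to\mathcal H$ satisfy $\|(\re R)^{-1/2}Y\|\le1$. Put $V=YY^*+iJ$ and
\[
F(x)=\frac{\det\big(I-x^2(R^{-1}V)^2\big)}{\det\big(I+x^2(R^{-1}J)^2\big)},\qquad x>0 .
\]
The denominator does not vanish, and the following hold.
\begin{enumerate}[(i)]
\item The positive eigenvalues $\mu_j$ of $R^{-1}V$ satisfy $\sum_j\mu_j^p\le2^pn$.
\item For each $\rho\ge1/2$ there is $x\in[\rho,2\rho]$ with $-\log|F(x)|\le C_\omega n\rho^p$.
\item For $0<x\le1/2$, we have $-\log|F(x)|\le2x^2\big(n+\delta^{-1}\|J\|_{(n)}\big)$.
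\end{enumerate}
\end{lemma}
\begin{proof}
The function $z\mapsto z^p$ maps $\Omega=\{|\arg z|<\pi/2-\omega\}$ onto the right half-plane. For $z\in\Omega$, the operators $R_\pm(z)=z^{-1}R\pm iJ$ have positive invertible real parts. Thus $h_\pm(z)=Y^*R_\pm(z)^{-1}Y$ are holomorphic $n\times n$ matrix functions with $\re h_\pm\ge0$, and
\begin{equation}\label{fact}
\det(I\pm zR^{-1}V)=\det(I\pm izR^{-1}J)\,\det(I\pm h_\pm(z)),
\end{equation}
where the first factor on the right is nonzero. In particular $F=\det(I+h_+)\det(I-h_-)$. For $x>0$ we can write $R_\pm(x)=x^{-1}(\re R)^{1/2}(I+iK_\pm)(\re R)^{1/2}$ with $K_\pm$ self-adjoint, so
\begin{equation}\label{hb}
\|h_\pm(x)\|\le x,\qquad \|R_\pm(x)^{-1}Y\|\le x\delta^{-1/2},\qquad \|Y^*R_\pm(x)^{-1}\|\le x\delta^{-1/2}.
\end{equation}
Let $g=\det(I-h_-)/\det(I+h_-)$. The eigenvalues of $h_\pm$ have nonnegative real parts, so $|g|\le1$ on $\Omega$ and $|F|\ge|g|$ on $(0,\infty)$. By \eqref{hb}, $|g(x)|\ge3^{-n}$ for $x\le1/2$.

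(i) By \eqref{fact}, the points $1/\mu_j$ are zeros of $g$, counted with multiplicity, and $\mu_j\le1$ by \eqref{hb}. Dividing out Blaschke factors in the variable $z^p$ gives
\[
3^{-n}\le|g(1/2)|\le\prod_j\frac{1-(\mu_j/2)^p}{1+(\mu_j/2)^p}\le\exp\Big(-2\sum_j(\mu_j/2)^p\Big).
\]

(ii) Let $\eta(z)$ be the harmonic measure of $[1,2]$ in $\Omega\setminus[1,2]$. In the variable $\zeta=z^p$ it is positive and harmonic on the disc $|\zeta-\frac12|<\frac12$. Harnack's inequality therefore gives $\eta(x)\ge c_\omega x^p$ for $0<x\le1/2$. The two-constant theorem \cite[\S4.3]{Ran}, applied to $g(\rho z)$ at $z=1/(4\rho)$, yields
\[
-n\log3\le\log|g(1/4)|\le c_\omega(4\rho)^{-p}\log\max_{[\rho,2\rho]}|g| .
\]

(iii) Since $|\log(1+\lambda)-\lambda|\le|\lambda|^2$ for $|\lambda|\le1/2$, we have $-\log|F(x)|\le|\tr(h_-(x)-h_+(x))|+2nx^2$. Now $h_--h_+=2iY^*R_-^{-1}JR_+^{-1}Y$, and \eqref{kyfan} and \eqref{hb} bound its trace by $2x^2\delta^{-1}\|J\|_{(n)}$.
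\end{proof}

\section{Termwise Solvability up to the Critical Constant}\label{s:pos}

\subsection{Problem Statement}
Let $S(t)$ be analytic and $1<M\le\sqrt2$. We wish to estimate $\Theta(P)$ for $P$ of finite rank, with the correct dependence on the rank. In this section, constants depend only on $M$ and $L$, and $T$ is the multiplier of Lemma \ref{l:T}. We write
\[
\psi_m=-2^mAS(2^m)\quad(m\in\mathbb Z),\qquad \varphi(t)=\min\{t^{1/p},t^{1/p'}\}.
\]

\subsection{Almost Triangularity}
\begin{lemma}\label{l:tri}
For all $l,m\in\mathbb Z$,
\begin{equation}\label{tri}
\|\psi_m^*T\psi_l\|\le C\min\{1,2^{(l-m)/2}\}.
\end{equation}
Moreover, every contraction $Y:\C^n\to H$ satisfies
\begin{equation}\label{sq}
\sum_{m\in\mathbb Z}\|\psi_mY\|_{2p}^{2p}\le Cn .
\end{equation}
\end{lemma}
\begin{proof}
Since $\|\psi_m\|\le L$, we may assume $l\le m$ in \eqref{tri}. The form $b(w,v)=-(w,TAv)-(TAw,v)$ is Hermitian and nonnegative on $\D(A)$. For unit vectors $x,y$, put $v=2^lS(2^l)x$ and $w=\psi_my$. Then $-Av=\psi_lx$, $\|v\|\le M2^l$ and $\|Aw\|\le4L^22^{-m}$. The Cauchy--Schwarz inequality for $b$ gives
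\[
|(w,T\psi_lx)|\le|(TAw,v)|+b(v,v)^{1/2}b(w,w)^{1/2}\le C\big(2^{l-m}+2^{(l-m)/2}\big).
\]

The adjoint semigroup has the same constants, so it suffices to prove \eqref{sq} with $\psi_m^*$ in place of $\psi_m$. Let $\mathcal H=\bigoplus_{|m|\le N}H$, and define $\Psi:\mathcal H\to H$ by $\Psi(x_m)=\sum\psi_mx_m$. Let $E$ consist of the blocks $\psi_m^*T\psi_l$ of $\Psi^*T\Psi$ with $l\le m$. Summing \eqref{tri} over the diagonals gives $\|E\|\le\kappa\sin\omega$, with $\kappa>0$ independent of $N$. The operator
\[
R=\Psi^*T\Psi+(\kappa I-E)
\]
is therefore $\omega$-sectorial, and $\re R\ge\frac14(\Psi^*\Psi+\kappa I)$. It is block upper triangular, with diagonal blocks $\kappa I$.

Put $Z=\frac12\Psi^*Y$, with components $Z_m=\frac12\psi_m^*Y$. Then $\|(\re R)^{-1/2}Z\|\le1$. Let $V$ be block upper triangular, with blocks $Z_mZ_m^*$ on the diagonal and $2Z_mZ_l^*$ above it. It has finite rank and $\re V=ZZ^*$. The nonzero eigenvalues of the block triangular operator $R^{-1}V$ are the nonzero numbers $\sigma_j(Z_m)^2/\kappa$. Lemma \ref{l:pert}(i) gives $\sum_{|m|\le N}\|Z_m\|_{2p}^{2p}\le(2\kappa)^pn$, and we let $N\to\infty$.
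\end{proof}

\subsection{The Eigenvalue Estimate}
\begin{lemma}\label{l:eig}
Let $Y:\C^n\to H$ be a contraction with range in $\D(A)$. Then the eigenvalues $\mu_j$ of $T\Theta(YY^*)$ satisfy $\sum_j|\mu_j|^p\le Cn$.
\end{lemma}
\begin{proof}
Put $u(t)=t^2A^2S(t)Y$. This function is $O(t)$ at zero and decays exponentially at infinity. Integration by parts gives
\[
-AS(\tau)Y=\int_\tau^\infty\frac{u(t)}t\frac{dt}t,\qquad
S(\tau)Y=\int_\tau^\infty\Big(1-\frac\tau t\Big)u(t)\frac{dt}t .
\]
By Fubini's theorem,
\[
\Theta(YY^*)=\iint\chi(t_1,t_2)\,u(t_1)u(t_2)^*\frac{dt_1}{t_1}\frac{dt_2}{t_2},\qquad
\chi(t_1,t_2)=\frac1{t_1}\int_0^{\min(t_1,t_2)}\Big(1-\frac\tau{t_2}\Big)d\tau ,
\]
and $0\le\chi\le\min\{1,t_2/t_1\}$. On $L^2((0,\infty),dt/t;\C^n)$ define the Hilbert--Schmidt operators
\[
U_\pm f=\int_0^\infty t^{\pm1/4}u(t)f(t)\frac{dt}t ,
\]
and let $K$ have the kernel $(t_1/t_2)^{1/4}\chi(t_1,t_2)$. Then $\Theta(YY^*)=U_-KU_+^*$, and Young's convolution inequality gives $\|K\|\le16/3$. The nonzero eigenvalues of $TU_-KU_+^*$ are those of $U_+^*TU_-K$. By Weyl's inequality, it remains to show that $\|U_+^*TU_-\|_p^p\le Cn$.

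For $t\in I_m=[2^{m+1},2^{m+2})$ we have
\[
u(t)=\psi_mw_m(t),\qquad w_m(t)=(t/2^m)^2S(t-2^{m+1})\psi_mY .
\]
The restriction of $U_\pm$ to functions supported in $I_m$ thus factors as $\psi_mW_{m,\pm}$, where
\[
\|W_{m,\pm}\|_{2p}^2=\Big\|\int_{I_m}t^{\pm1/2}w_m(t)w_m(t)^*\frac{dt}t\Big\|_p\le C2^{\pm m/2}c_m^2,\qquad c_m=\|\psi_mY\|_{2p}.
\]
By \eqref{tri} and H\"older's inequality, the $(m,l)$ block of $U_+^*TU_-$ has $\sJ_p$ norm at most $C2^{-|m-l|/4}c_mc_l$. The blocks on one diagonal form a direct sum, so
\[
\|U_+^*TU_-\|_p\le C\sum_{d\in\mathbb Z}2^{-|d|/4}\Big(\sum_l(c_{l+d}c_l)^p\Big)^{1/p}\le C\Big(\sum_lc_l^{2p}\Big)^{1/p}.
\]
Now apply \eqref{sq}.
\end{proof}

\subsection{From Eigenvalues to Singular Values}
\begin{lemma}\label{l:rank}
If $P\in\sL(H)$ has rank at most $n$, then $\Theta(P)$ is defined, and
\[
\|\Theta(P)\|_{(k)}\le Ck\,\varphi(n/k)\,\|P\|\qquad(k\ge1).
\]
\end{lemma}
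\begin{proof}
First let $P=2YY^*$, where $Y:\C^n\to H$ has range in $\D(A)$ and $\|Y\|^2\le1/2$. By \eqref{split}, $V=\Theta(P)=YY^*+iJ$ with $J$ self-adjoint and trace class. By \eqref{Tb}, Lemma \ref{l:pert} applies with $R=T^{-1}$ and $\delta=1/2$. Put $\beta=\|J\|_{(n)}/n$.

Fix $k$ with $\sigma_k(J)>0$, and put $\rho=4/\sigma_k(J)$. Since $p\le2$, parts (ii) and (iii) of Lemma \ref{l:pert} provide $x\in[\rho,2\rho]$ with
\[
-\log|F(x)|\le Cn\big(\rho^p+\beta\min\{\rho^2,\rho^p\}\big).
\]
Lemma \ref{l:eig} and the inequality $\log(1+t^2)\le\frac2pt^p$ give
\[
\log|\det(I-x^2(TV)^2)|\le Cn\rho^p .
\]
On the other hand, $x^2JTJ$ is $\pi/4$-sectorial, with real part at least $x^2J^2/4$. On the span of the $k$ leading eigenvectors of $J^2$ this dominates $4I$, and hence $\re R$. Lemma \ref{l:det} therefore yields
\begin{equation}\label{count}
\frac k{32}\le\log|\det(I+x^2(TJ)^2)|\le Cn\big(\rho^p+\beta\min\{\rho^2,\rho^p\}\big).
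\end{equation}

We use \eqref{count} twice. Bounding the minimum by $\rho^2$ gives
\[
\sigma_k(J)\le C(n/k)^{1/p}+C(\beta n/k)^{1/2}.
\]
Averaging over $k\le n$ and using $p>1$, we obtain $\beta\le C(1+\beta^{1/2})$, so $\beta\le C$. Bounding the minimum by $\rho^p$ now gives $\sigma_k(J)\le C(n/k)^{1/p}$ for every $k$. The same estimate is trivial for $YY^*$. Hence
\begin{equation}\label{half}
\|\Theta(P)\|_{(k)}\le Ck(n/k)^{1/p}.
\end{equation}

To remove the restriction on the range of $Y$, approximate $Y$ in norm by maps $Y_j$ as above. The operators $\Theta(2Y_jY_j^*)$ are uniformly bounded, and the graph of $A$ is weakly closed. Thus $\Theta(2YY^*)$ is defined and is their weak limit, and \eqref{half} persists by \eqref{kyfan}. Every contraction of rank at most $n$ is a combination, with unimodular coefficients, of four nonnegative contractions of rank at most $2n$. So \eqref{half} holds for all contractions of rank at most $n$. It holds for $\Theta_*$ as well.

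Finally, let $P$ and $W$ be contractions of ranks at most $n$ and $k$. By the continuity just proved, \eqref{dual} holds without restriction on the range of $P$. It gives
\[
|\tr(W^*\Theta(P))|\le\|\Theta_*(W)\|_{(n)}\le Cn(k/n)^{1/p}=Ck(n/k)^{1/p'}.
\]
Take the supremum over $W$ and combine the result with \eqref{half}.
\end{proof}

We can now state the main estimate.

\begin{theorem}\label{t:main}
Assume that $S(t)$ is analytic and satisfies \eqref{stab} with $1<M\le\sqrt2$. Let $G,Q\in\sL(H)$ be nonnegative, with $\sum_jj^{-1/p}\sigma_j(Q)<\infty$. Then $X$ is termwise, and for all $k\ge1$,
\begin{equation}\label{main}
\sigma_k(AX)\le C\Big(1+\frac{M^4}{4\alpha^2}\|G\|\|Q\|\Big)\sum_{j=1}^\infty\min\Big\{\Big(\frac jk\Big)^{1/p},\Big(\frac jk\Big)^{1/p'}\Big\}\frac{\sigma_j(Q)}j ,
\end{equation}
where $C$ depends only on $M$ and $L$. In particular, if $0\le Q\in\sJ_r$, then:
\begin{enumerate}[(i)]
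\item $X$ is termwise when $1\le r<p'$;
\item $\sigma_k(AX)=O(k^{-1/p})$ when $1\le r<p$;
\item $AX\in\sJ_r$ when $p<r<p'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N_k(P)=\sum_j\varphi(j/k)\sigma_j(P)/j$, so that the hypothesis reads $N_1(Q)<\infty$. The weights $\varphi(j/k)/j$ decrease to zero. Thus $N_k$ is a combination of Ky Fan norms with nonnegative coefficients. By \eqref{mild}, $P=Q-XGX$ satisfies
\[
N_k(P)\le\Big(1+\frac{M^4}{4\alpha^2}\|G\|\|Q\|\Big)N_k(Q).
\]
In particular $P$ is compact. Write $P=\sum_{l\ge0}P_l$, where $P_l$ collects the terms with $2^l\le j<2^{l+1}$ in the singular value decomposition. Lemma \ref{l:rank} and Cauchy condensation give
\[
\frac1k\sum_l\|\Theta(P_l)\|_{(k)}\le C\sum_l\varphi(2^l/k)\,\sigma_{2^l}(P)\le2CN_k(P).
\]
For $k=1$ this shows that $\sum_l\Theta(P_l)$ converges in norm. Since $A$ is closed, $X=\Phi(P)$ is termwise and the sum equals $-AX$. For general $k$ it gives \eqref{main}. Statements (i) and (ii) follow from H\"older's inequality. Statement (iii) follows from Hardy's inequalities, applied to the parts $j\le k$ and $j>k$ of the sum.
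\end{proof}

\begin{remark}
The proof also covers the dual equation $(A^*-GX)\Lambda+\Lambda(A-XG)=-W$ of \cite{Ch}. A bounded weak solution satisfies $\Lambda=\Phi_*(W-GX\Lambda-\Lambda XG)$. Under the assumptions of Theorem \ref{t:main} on $S(t)$, it therefore maps $H$ into $\D(A^*)$ whenever $Q,W\in\sJ_r$ with $r<p'$.
\end{remark}

\section{Sharpness and the Exact Range}\label{s:neg}

\subsection{Problem Statement}
Now let $M>1$ be arbitrary, and put $a=2\omega/\pi\in(0,1)$, so that $1/p=1-a$. We construct one analytic semigroup with constant $M$ that accounts for the restrictions on $M$, $r$ and $s$ separately in \eqref{range}. Constants in this section depend only on $M$.

\subsection{The Semigroup}
Let $w(\theta)=|\tan\theta|^a$ and $e_n(\theta)=e^{in\theta}$. Integrals over $[-\pi,\pi]$ are taken with respect to $d\theta/2\pi$. We identify $H$ with the closed span of $\{e_n:n\ge1\}$ in $L^2(w)$.

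The function $h(z)=\big((1-z^2)/(1+z^2)\big)^a$ belongs to the Hardy space $H^1$ and has boundary values $we^{\pm i\omega}$. Hence $|w-h\cos\omega|=w\sin\omega$. If $f$ and $g$ are polynomials with frequencies at most $n$ and greater than $n$, respectively, then $\int\bar fgh=0$. As in \cite{HS}, this gives $|(f,g)|\le\sin\omega\,\|f\|\|g\|$, and therefore $\|f\|\le M\|f+g\|$. Thus $(e_n)$ is a Schauder basis whose partial sum projections $\Pi_n$ have norm at most $M$.

If $b_n\to0$, the multiplier $e_n\mapsto b_ne_n$ equals $\sum(b_n-b_{n+1})\Pi_n$ and has norm at most $M\sum|b_n-b_{n+1}|$. Consequently
\begin{equation}\label{ex}
S(t)e_n=e^{-\lambda_nt}e_n,\qquad \lambda_n=2^{n^2},
\end{equation}
defines a $C_0$-semigroup with $\|S(t)\|\le Me^{-2t}$ and $\|tAS(t)\|\le M$. It is analytic.

\subsection{Lower Bounds}
\begin{lemma}\label{l:low}
For the semigroup \eqref{ex}, let $q_N=e_1+\dots+e_N$ and $V_N=\Theta(q_Nq_N^*)$. If $N$ is a large multiple of $4$, then
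\[
\|V_N\|\ge cN^{2a-1}\|q_N\|^2,\qquad \|V_N\|_p\ge c(\log N)^{1/p}\|q_N\|^2 .
\]
\end{lemma}
\begin{proof}
Since $|q_N(\theta)|\le\min\{N,\pi/|\theta|\}$, we have $\|q_N\|^2\le CN^{1-a}$. Also,
\[
V_N-V_N^*=\sum_{m,n\le N}\frac{\lambda_m-\lambda_n}{\lambda_m+\lambda_n}\,e_me_n^* .
\]
All the $e_n$ have the same norm, and $\sum_{m>n}\lambda_n/\lambda_m<\infty$. Hence this operator differs from
\[
D=\sum_{m,n\le N}\operatorname{sgn}(m-n)\,e_me_n^*
\]
by $O(1)$ in trace norm. It suffices to prove $\|D\|\ge cN^a$ and $\|D\|_p^p\ge cN\log N$.

For $1\le j\le N/4$, put $\theta_j=2\pi j/N$ and $\phi_j(\theta)=q_N(\theta+\theta_j)$. Let $y_j\in H$ represent the functional $f\mapsto\int\bar\phi_jf$. Then $\|y_j\|^2\le\int|\phi_j|^2/w$, and $(y_j,e_m)=e^{-im\theta_j}$ for $m\le N$. For $\xi=e^{i\theta_j}$, summing two geometric series gives
\[
\sum_{n=1}^N\operatorname{sgn}(m-n)\,\xi^n=\frac{(\xi+1)\xi^m-2\xi}{\xi-1}.
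\]
By the orthogonality of roots of unity,
\begin{equation}\label{diag}
(y_l,Dy_j)=-iN\cot(\pi j/N)\,\delta_{lj}.
\end{equation}
Because $w(\theta-\pi/2)=1/w(\theta)$, we have $\|y_{N/4}\|^2\le\|q_N\|^2\le CN^{1-a}$. Taking $l=j=N/4$ in \eqref{diag} proves $\|D\|\ge cN^a$.

For general $j$, use $1/w\le|\sin\theta|^{-a}$. Where $|\theta+\theta_j|\le\theta_j/2$, this weight is at most $C\theta_j^{-a}$, and $\int|\phi_j|^2=N$. Elsewhere $|\phi_j(\theta)|\le C/(\theta_j+|\theta|)$, so the remaining part of $\int|\phi_j|^2/w$ is at most $C\theta_j^{-1-a}$. Therefore $\|y_j\|^2\le CN(N/j)^a$. By \eqref{horn} and \eqref{diag},
\[
\prod_{j\le k}\sigma_j(D)\ge\prod_{j\le k}c(N/j)^{1/p}\qquad(k\le N/4).
\]
For decreasing sequences, such inequalities between partial products imply the same inequality between sums of $p$th powers \cite[\S II.3]{GK}. Hence $\|D\|_p^p\ge c^p\sum_{j\le N/4}N/j$.
\end{proof}

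\begin{theorem}\label{t:ex}
Let $S(t)$ be the analytic semigroup \eqref{ex}, and let $G\in\sL(H)$ be nonnegative.
\begin{enumerate}[(i)]
\item If $M>\sqrt2$, there is a rank-one $Q\ge0$ for which $X$ is not termwise.
\item If $1<M\le\sqrt2$, there is a rank-one $Q\ge0$ for which $AX\notin\sJ_p$. In particular, the exponent $1/p$ in Theorem \ref{t:main}(ii) cannot be increased.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $s=\infty$ in case (i), where $a>1/2$, and $s=p$ in case (ii). Suppose the assertion fails. By Lemma \ref{l:red}(ii), $\Theta(qq^*)$ is then defined and belongs to $\sJ_s$ for every $q\in H$. By polarization, $(x,y)\mapsto\Theta(xy^*)$ is a sesquilinear map into $\sJ_s$. It is separately continuous by the closed graph theorem, and therefore bounded. This contradicts Lemma \ref{l:low}.
\end{proof}

The preceding results combine into the classification announced in the introduction.

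\begin{theorem}\label{t:class}
Fix $M\ge1$, exponents $1\le r,s\le\infty$ and a nonnegative $G\in\sL(H)$. Define $p$ and $p'$ by \eqref{exp}. The following are equivalent.
\begin{enumerate}[(a)]
\item Every generator of an analytic semigroup on $H$ that satisfies \eqref{stab} for some $\alpha>0$ is of type $(r,s)$.
\item $M\le\sqrt2$, $r\le s$, $r<p'$ and $s>p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Type $(r,s)$ is preserved when $r$ decreases or $s$ increases.

Assume (b). If $M=1$, we may increase $M$ slightly without violating (b). If $1<M<\sqrt2$, the interval $[r,s]$ meets $(p,p')$, and Theorem \ref{t:main}(iii) applies. If $M=\sqrt2$, then $r<2<s$, and Theorem \ref{t:main}(ii) applies.

Assume (a). Theorem \ref{t:ex}(i) gives $M\le\sqrt2$. For $A=-I$ we have $\Theta(P)=P/2$, so Lemma \ref{l:red} gives $r\le s$. If $M=1$, it remains to exclude $(1,1)$ and $(\infty,\infty)$. This follows from Theorem \ref{t:nec}(ii), applied to an unbounded self-adjoint $A\le-I$.

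If $M>1$, Theorem \ref{t:ex}(ii) gives $s>p$. Suppose that $r\ge p'$. The adjoint of the generator of \eqref{ex} is then of type $(p',\infty)$. Lemma \ref{l:red} and \eqref{dual} give
\[
|\tr(W^*V_N)|\le C\|W\|_{p'}\|q_N\|^2\qquad(W\in\sJ_{p'}).
\]
Thus $\|V_N\|_p\le C\|q_N\|^2$, which contradicts Lemma \ref{l:low}.
\end{proof}

\section{Discussion}\label{s:dis}

The boundedness of $AX+XA^*$ is in general a matter of cancellation. If $A$ is unbounded, the two terms cannot both be trace class for all trace-class data. If the semigroup is not analytic, they cannot both be bounded for all such data. The smoothing property suggested at the end of \cite{Ch} therefore requires further hypotheses. For analytic semigroups and trace-class $Q$, the condition $M\le\sqrt2$ gives $XH\subset\D(A)$, and no weaker condition on $M$ alone does so. The type is invariant under similarity, so $M$ may be measured in any equivalent Hilbert norm.

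When Theorem \ref{t:main} applies, $X$ inherits the full approximation rate of $A^{-1}$. Indeed, for any bounded projection $\Pi$,
\[
\|(I-\Pi)X\|\le\|(I-\Pi)A^{-1}\|\,\|AX\| .
\]
For trace-class $Q$ we also have $\sigma_{2k-1}(X)\le Ck^{-1/p}\sigma_k(A^{-1})$, with $C$ depending on the data. These are bounds for projections of the exact solution; error estimates for discretized Riccati equations would need a separate stability argument. Finally, Theorem \ref{t:class} concerns the whole class of analytic semigroups with a given constant. An individual generator may have a larger range, and we have not characterized the individual generators of type $(1,\infty)$.

\end{document}
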